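# Expected Detection Time with Equal-Speed Agents: $(3+\varepsilon)m$ Independent Patrollers Approximate $m$ Coordinated Ones, and Fixed Territories Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study persistent surveillance of an undirected graph by agents of equal speed. Events occur according to a fixed likelihood, and the cost is the expected time until an agent reaches the event. Agents are points, and collisions are not modeled. Two scalable architectures are compared with the best fully coordinated team of $m$ agents: fixed territories, and independent patrols of overlapping regions. We prove that (i) for $0<\varepsilon\le1$, at most $(3+\varepsilon)m$ independent memoryless agents achieve $O(\varepsilon^{-3})$ times the coordinated optimum, on every graph and for every likelihood; (ii) for any number of agents with fixed territories, there are paths on which two coordinated agents are better by an arbitrarily large factor; and (iii) for even $m$, fewer than $3m/2$ independent stationary agents cannot guarantee any bounded factor. The policies in (i) are computed with polynomially many operations. They need one upload from a base station per agent, and no further communication or common clock.

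## I. Introduction

### A. Coordination in Multi-Agent Surveillance

A surveillance team can be organized in three basic ways. Its trajectories can be planned jointly, the workspace can be divided into territories, or each agent can follow its own policy without regard to the others. Joint planning performs best, but it is hard to compute and requires agents to stay synchronized.

Peters, Wang, Surana and Bullo [1] weigh these options for agents that only exchange data sporadically with a base station. They set aside independent policies because of poor performance and collision risk, and adopt territories while acknowledging a loss of optimality. Their optimality guarantee is a Pareto condition for a proxy, namely the travel time from the generator of a region to an event. This leaves open how much either simplification loses in the time actually needed to detect an event.

For agents of equal speed, we show that the worst-case ranking is the reverse of the one suggested there. The loss from fixed territories is unbounded, and no enlargement of the team repairs it. Suitably designed independent policies lose only a constant factor once the team is slightly more than tripled.

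### B. Related Literature

Graph partitioning under gossip and one-to-base-station communication is developed in [1]–[3]. These schemes converge to local optima of a facility-location cost, and [4] obtains global approximation guarantees for such a cost. That cost assumes that the location of an event is announced, so it does not measure the time needed to find one. In dynamic vehicle routing, where demands are also announced, partitioning policies are optimal in light and heavy load [5].

Most guarantees for patrolling concern the longest gap between visits. Cyclic and partition-based strategies are compared in [6], [7]. With weighted locations, logarithmic approximations are known for one agent [8]. For $m$ agents, [9] gives the factor $O(m^2\log(w_{\max}/w_{\min}))$, and [10] gives $O(m)$ on trees. These results do not bound the ratio for expected detection time, where a long gap is acceptable if it is rare enough.

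Expected detection time equals the weighted average age of information. For one agent, Tripathi, Talak and Modiano [11] approximate this age within a factor proportional to a mixing time. Hitting times of several independent Markov chains are computed and optimized numerically in [12].

The closest comparison of independent and coordinated agents is due to Ben-Ameur, Chahed and Nematollahi [13]. They show that independence retains a $1-1/e$ fraction of the optimal steady-state coverage probability. That objective does not depend on how long a location stays uncovered. We know of no earlier guarantee for multi-agent expected detection time that is independent of the graph, the likelihood and the team size, even with additional agents.

Our construction uses local search for $m$-median [14], an orienteering algorithm [15], and Hardy's inequality [16]. It also borrows the square-root rule for visit frequencies [11], [17], and the idea of tying agents to depots of limited reach [9].

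### C. Contributions

All results concern equal speeds, a static likelihood, and point agents that may share a location.

Theorem 1 constructs at most $(3+\varepsilon)m$ independent memoryless agents whose expected detection time is $O(\varepsilon^{-3})$ times that of any team of $m$ agents. It is therefore also a bicriteria approximation algorithm for the joint planning problem. Theorem 2 shows that no such statement holds for fixed territories, with any constants. This covers every scheme whose coverage regions settle into a partition, whichever route planner it uses. Theorem 3 shows that the multiplier $3+\varepsilon$ cannot be lowered below $3/2$ for independent agents.

The proofs of the theorems are collected in the Appendix.

## II. Mission Objectives and Solution Approach

We want a scheme in which

1. the expected detection time is within a constant factor of the coordinated optimum,
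2. no agent needs to know the position or clock of another, and
3. the base station can compute all policies efficiently.

The difficulty comes from rare long trips. When an agent leaves for a remote location, a coordinated team lets a second agent take over its duties. That agent then needs a substitute of its own, and so on. A fixed partition cannot express this behavior.

The following heuristic explains why independent agents can. Suppose that the usual agent for a location is absent with probability $\pi$. A coordinated substitute visits at rate $f$ during those absences, which contributes about $\pi/f$ to the mean delay. An independent substitute does not know when it is needed, so for the same effort it visits at rate $\pi f$ at all times. If the usual agent is *duplicated*, both copies are absent with probability $\pi^2$. The contribution is then $\pi^2/(\pi f)=\pi/f$ again.

We organize the locations in a tree by length scale. A recursion on this tree prices the absence of an agent and yields trip rates for $m$ *roles*. Each role is played by two independent agents. At most $(1+\varepsilon)m$ further agents, called *guards*, serve the places where the tree branches or the workload is high.

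## III. Problem Setup

### A. Surveillance Region and Agent Dynamics

The region is a finite connected undirected graph with vertex set $Q$, positive edge lengths, and shortest-path distance $d$. Agents move along edges at speed at most $1$. They may stop, and they may share a location.

The likelihood $\Phi$ is a probability mass function on $Q$. A *site* is a vertex with $\Phi(v)>0$. We assume that there are more than $m$ sites, since otherwise one parks an agent at each.

### B. Detection Cost

Let $W_v(t)$ be the time from $t$ until some agent is at $v$. The cost of a family of trajectories is
$$J=\liminf_{T\to\infty}\frac1T\int_0^T\sum_v\Phi(v)W_v(t)\,dt .$$
The *coordinated optimum* $J^*_m$ is the infimum of $J$ over all families of $m$ trajectories. By Fatou's lemma, randomization cannot improve on it.

### C. Strategy Classes

**Definition 1 (Territorial Team).** In a territorial team every site has one fixed owner, and only visits by the owner count in $W_v$. The infimum of the cost over such teams of $N$ agents is $J_N^{\rm ter}$.

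Territories need not be connected, and agents may cross the territories of others. The class thus includes all teams confined to disjoint regions.

**Definition 2 (Independent Team).** An independent team consists of mutually independent, time-stationary random trajectories. Its cost is $\sum_v\Phi(v)\mathbb E W_v(0)$. The infimum over such teams of $N$ agents is $J_N^{\rm ind}$.

**Definition 3 (Memoryless Agent).** A memoryless agent has a home vertex and finitely many trip types. Each type has a rate and a distribution over closed walks of bounded length from home. While at home, the agent runs one exponential clock per type. When a clock rings, it draws a walk of that type and traverses it at full speed.

Such an agent is an alternating renewal process, so it has a stationary version.

**Convention 1.** Except in the proof of Theorem 3, $O(\cdot)$ hides absolute constants. Running times count arithmetic operations and square roots. Empty sums are zero.

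## IV. Independent Coverage Scheme

### A. Cluster Tree

Compute a set $X\subseteq Q$ of at most $m$ *stations* such that
$$\tau_{\min}:=\sum_v\Phi(v)\,d(v,X)>0$$
is at most six times its minimum over all such sets. Local search does this in polynomial time [14].

The *scales* are $\tau_{\min},2\tau_{\min},4\tau_{\min},\dots$ Attach each site $v$ to a nearest station, and let $\tau_v$ be the least scale with $d(v,X)\le4\tau_v$.

Fix a minimum spanning tree of $(X,d)$. The *clusters* of scale $\tau$ are the components left after deleting its edges longer than $12\tau$. A *node* $u$ is a scale $\tau_u$ together with a cluster of that scale. Its parent is the node of scale $2\tau_u$ whose cluster contains its own. We stop at the first scale that has a single cluster and is at least every $\tau_v$. The result is a rooted tree with at most $m$ leaves and polynomially many nodes.

Let $S_u$ be the set of sites of scale $\tau_u$ attached to the cluster of $u$. These sets partition the sites. A site is *under* $u$ if it lies in $S_{u'}$, where $u'$ is $u$ or a descendant of $u$.

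**Proposition 1 (Separation).**

1. $\tau_{\min}\le12J_m^*$ and $\sum_v\Phi(v)\tau_v\le18J_m^*$.
2. If $\tau_{v'}\le\tau_v/4$, then $d(v,v')>\tau_v$.
3. Sites under different nodes of scale $\tau$ are more than $4\tau$ apart.

*Proof.* $W_v(t)$ is at least the distance from $v$ to the nearest agent at time $t$. Moving each agent to a nearest vertex at most doubles this distance, so $\tau_{\min}\le 6\cdot2J_m^*$. Also $\tau_v\le\tau_{\min}+d(v,X)/2$, which completes statement 1. In statement 2, $d(v,X)>2\tau_v$ and $d(v',X)\le\tau_v$. In statement 3, the two clusters are more than $12\tau$ apart, and each site is within $4\tau$ of its cluster. ∎

### B. Service Options

We work with weights $w_v=\kappa\Phi(v)$, where $\kappa>0$ is fixed in (2) below. A *patch* of $u$ is a nonempty subset of $S_u$ that lies on a walk of length at most $\tau_u$.

**Definition 4 (Option).** An option at $u$ is a list of patches together with a set of *served* sites, each contained in some listed patch. Let $z_v$ be the fraction of the list that contains $v$, and set
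$$A=\sum_{v\in S_u\text{ not served}}w_v,\qquad B=\tau_u\sum_{v\text{ served}}\frac{w_v}{z_v}.$$
An option is *full* if it serves all of $S_u$. The *idle* option serves nothing.

**Proposition 2 (Menu).** Let $n=|S_u|\ge1$. One can compute in polynomial time $n$ options, independent of $\kappa$ and the first of them full, with the following property. For any list of $R\ge1$ patches, of which $c_v^*$ contain $v$, some option satisfies
$$A+\frac{B}{\tau_uR}\le64\sum_{v\in S_u}\frac{w_v}{c_v^*+1}.\tag{1}$$
If $R\ge n$, the first option satisfies (1).

*Proof.* Maximizing the reward collected by a walk of given length has a polynomial-time $3$-approximation [15]. After rounding the rewards, it finds a patch with at least a quarter of the largest reward, for any nonnegative rewards.

For each $a\in\{1,\dots,n\}$, choose $n$ patches successively. Let $c_v$ count the chosen patches containing $v$, and let $\Psi=\sum_vw_v/(c_v+a)$. At each step, choose a patch that achieves at least a quarter of the largest possible decrease of $\Psi$. Option $a$ lists these patches and the $n$ singletons, so that $z_v=(c_v+1)/(2n)$. It serves the sites with $c_v+1\ge a$.

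Given the comparison list, take $a=\lceil n/R\rceil$, $x_v=nc_v^*/R$, and $\Psi^*=\sum_vw_v/(x_v+a)$. Averaging over that list shows that each step decreases $\Psi$ by at least $\Sigma/(8n)$, where $\Sigma=\sum_vw_vx_v/(c_v+a)^2$. The Cauchy–Schwarz inequality gives $\Psi^2\le\Psi^*(\Sigma+\Psi)$.

While $\Psi\ge2\Psi^*$, we thus have $\Sigma\ge\Psi^2/(2\Psi^*)$, and each step increases $1/\Psi$ by at least $1/(16n\Psi^*)$. After $n$ steps,
$$\Psi\le16\Psi^*\le\frac{16R}{n}\sum_v\frac{w_v}{c_v^*+1}.$$
If some site is not served, then $a\ge2$ and hence $a\le2n/R$. Therefore
$$A+\frac B{\tau_uR}\le\frac{2n}R\sum_v\frac{w_v}{\max\{c_v+1,a\}}\le\frac{4n}R\,\Psi .\qquad∎$$

The *menu* of $u$ consists of these options and the idle one. From now on, "the full option" means the first. If $S_u=\emptyset$, the idle option is also the full option.

Let $\gamma_u=2\sqrt B$ for the full option. Since $\gamma_u$ is proportional to $\sqrt\kappa$, we can fix $\kappa$ by
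$$\sum_u\gamma_u=\varepsilon m/8.\tag{2}$$
For a duration $t>0$ and a price $P\ge1$, define
$$g_u(t,P)=\min_{\text{menu}}\big(At+2\sqrt{BP}\big)\le\gamma_u\sqrt P,\qquad g_u(t,\infty)=t\sum_{v\in S_u}w_v .\tag{3}$$
To interpret (3), suppose that a fraction $p$ of the time is spent on random patches. Unserved sites cost $At$, served sites cost $B/p$, and the agent's time costs $pP$. The best choice is $p=\sqrt{B/P}$. The inequality in (3) shows that every minimizing option has $2\sqrt B\le\gamma_u$.

### C. Hubs, Chains, and Prices

Put $M=96/\varepsilon$. A node is *wide* if the spanning tree of its cluster is longer than $M\tau_u$. Scanning from the leaves upward, declare $u$ a *hub* if

- it is the root, has at least two children, or is wide; or else if
- the sum of $\gamma$ over $u$ and the unbroken run of non-hubs directly below it exceeds $1/2$.

A *chain* is a maximal path of non-hubs. The nodes of a chain share one cluster, and their values $\gamma$ sum to at most $1/2$.

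**Convention 2.** Within a chain, the nodes are $u_1,\dots,u_L$ from bottom to top. We write $g_i,\gamma_i$ for $g_{u_i},\gamma_{u_i}$, and $\tau_i=2^{i-1}\tau_{u_1}$, also beyond $L$. The index $i$ ranges over $\{1,\dots,L\}$, and $j$ ranges over $\{1,\dots,L\}\cup\{L+2\}$.

We define a function $H_u$ on $\{0,\dots,m\}$ for every hub and every top node of a chain, working upward. It estimates the cost of the chains under $u$ when $k$ agents are available there.

A hub without children has $H_u\equiv0$. Any other hub has
$$H_u(k)=\min\Big\{\sum_{u'\text{ child of }u}H_{u'}(k_{u'})\ :\ \sum_{u'}k_{u'}=k\Big\}.\tag{4}$$

For a chain, let $h$ be the function of the child of $u_1$, with $h\equiv0$ if there is no child. Put $\mu_k=h(k-1)-h(k)$ and $P_0(i)=\infty$, and define
$$
\begin{aligned}
V_k(j)&=\sum_{i\le j-2}g_i\big(\tau_j,P_k(i)\big),\\
P_k(i)&=1+\mu_k+V_{k-1}(i)\qquad(k\ge1),\\
H_{u_L}(k)&=h(k)+V_k(L+2).
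\end{aligned}\tag{5}
$$
We call $(k,j)$ a *mode*. It represents a period of length $\tau_j$ in which $k$ agents are available for the smaller scales. The price $P_k(i)$ of a trip at scale $\tau_i$ includes the cost of the mode $(k-1,i)$ that the trip creates. Both $V_k(j)$ and $P_k(i)$ are nondecreasing in their scale index.

**Proposition 3 (Convexity).** Every $H_u$ is nonincreasing and convex. The minimizers in (4) can be chosen so that raising $k$ by one raises exactly one $k_{u'}$ by one.

*Proof.* We use induction from the leaves. At a hub, give each successive unit to the child whose function decreases most. For convex functions this is optimal, and the successive decreases are nonincreasing.

For a chain, we need two properties of the difference $g_i(t,P)-g_i(t,P')$, where $P\ge P'\ge1$.

- For finite $P$, it is at most $\gamma_i(P-P')$. To see this, use at price $P$ an option that is optimal at $P'$.
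- It is nondecreasing in $t$, also for $P=\infty$. Indeed, $\partial g_i/\partial t$ is almost everywhere the value $A$ of an optimal option. Raising the price can only lower the optimal $B$, and hence only raise the optimal $A$.

By hypothesis, $\mu_k$ is nonnegative and nonincreasing. Induction on $k$ shows that $P_k$ and $V_k$ are nonincreasing in $k$. By the second property, $\delta_k(j)=V_{k-1}(j)-V_k(j)\ge0$ is nondecreasing in $j$. By the first, for $1\le k<m$,
$$\delta_{k+1}(L+2)\le\sum_i\gamma_i\big(\mu_k-\mu_{k+1}+\delta_k(i)\big)\le\mu_k-\mu_{k+1}+\delta_k(L+2).$$
Thus the successive decreases $\mu_k+\delta_k(L+2)$ of $H_{u_L}$ are nonincreasing. ∎

### D. Roles

Every trip type will have a scale. Its *load* is its rate times its scale.

Working downward, we give each hub and each chain an ordered list of roles and a probability vector $\beta$ on $\{0,\dots,m'\}$, where $m'$ is the length of the list. The root receives the list $1,\dots,m$ and the point mass at $m$.

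A hub sends the $k$-th role of its list to the child that receives the $k$-th unit in Proposition 3, preserving the order. Child $u'$ receives the image of $\beta$ under $k\mapsto k_{u'}$. A chain passes its list down unchanged. Each role ends at a leaf, and its home is a station in the cluster of that leaf.

In a chain, fix for each mode $(k,j)$ and each $i\le j-2$ an option attaining $g_i(\tau_j,P_k(i))$. Let $p_i(k,j)=\sqrt{B/P_k(i)}$ for this option. When $k=0$, use the idle option and $p_i=0$. Define mode weights, in decreasing order of $k$, by
$$\pi(k,L+2)=\beta(k),\qquad\pi(m',i)=0,\qquad\pi(k-1,i)=\sum_{j\ge i+2}\pi(k,j)\,p_i(k,j).\tag{6}$$
The chain passes down the vector
$$\beta'(k)=\sum_j\pi(k,j)\Big(1-\sum_{i\le j-2}p_i(k,j)\Big).$$

For each pair $i\le j-2$, the role in position $k$ gets a trip type of scale $\tau_i$ and rate
$$\pi(k,j)\,p_i(k,j)/\tau_i .\tag{7}$$
The trip visits a uniformly random patch of the corresponding option and returns home. By (6), the total load of this role at $u_i$ is $\pi(k-1,i)$. The modes serve only to compute the rates, and no agent ever observes them.

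### E. Guards

At a hub $u$, choose as *depots* a maximal set of stations in its cluster with pairwise distances above $M\tau_u$. The hub has two kinds of *tasks*.

- Each of the $2|S_u|$ entries in the list of its full option is a task of weight $\gamma_u/(2|S_u|)$. The task is to visit that patch. It is located at the station of one of the patch's sites.
- Each chain whose top is a child of $u$ is a task of weight $1/4$, located at a station of the chain's cluster. For every node $u_i$ that has sites, the task draws $\lceil\gamma_i\tau_u/\tau_i\rceil$ independent uniform patches from the full option, or takes the whole list if that is shorter. It visits each of them by a round trip from the station.

Assign each task to a depot within distance $M\tau_u$ of its location. A depot whose tasks have total weight $x$ is the home of $\lceil x\rceil$ guards. A task of weight $x'$ is performed at total rate $x'/\tau_u$, divided equally among those guards. These trips have scale $\tau_u$, so each guard has load at most $1$.

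### F. Performance

**Algorithm 1 (Base-Station Planning).**

1. Build the cluster tree and the menus, and normalize by (2).
2. Mark the hubs, and evaluate (4) and (5) from the leaves upward.
3. Compute the lists and the rates (7) from the root downward.
4. Create two agents for each role, and create the guards.
5. Divide every rate by $48M$, and upload to each agent its home and trip types.

**Theorem 1 (Independent Agents Suffice).** There is an absolute constant $C$ with the following property. For every instance of Section III, every $m$, and every $\varepsilon\in(0,1]$, Algorithm 1 runs in polynomial time and produces at most $(3+\varepsilon)m$ memoryless agents. Let these agents use independent randomness and start from their homes at arbitrary fixed times. Then, at every time $t$ after the last start,
$$\sum_v\Phi(v)\,\mathbb EW_v(t)\le C\varepsilon^{-3}J_m^* .$$
The same bound holds for their stationary versions, so $J^{\rm ind}_{\lfloor(3+\varepsilon)m\rfloor}\le C\varepsilon^{-3}J_m^*$.

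**Remark 1 (Asynchronous Updates).** Because the start times are arbitrary, the scheme fits the one-to-base-station protocol of [1], [2]. When the likelihood is replaced by a new static one, each agent receives its new policy at its next exchange and travels to its new home. The guarantee holds for the new likelihood once the last agent has arrived.

## V. Limits of Decomposition and Independence

A *corridor* is a path with unit edge lengths. We identify its vertices with consecutive integers.

### A. Fixed Territories

**Theorem 2 (No Territorial Team Suffices).** For all integers $N\ge1$ and $b\ge2$, the corridor with $b^{3^N}$ vertices carries a likelihood for which
$$J_N^{\rm ter}\ \ge\ \frac{b}{4(N+1)(2N+3)}\;J_2^*\ >\ 0 .$$

A finite transient does not affect $J$. The bound therefore applies to any scheme in which the coverage regions become a fixed partition and agents keep to their own regions, as in [1]. Theorem 1 with $m=2$ and $\varepsilon=1/4$ gives a further consequence. For every $N$, there are corridors on which six independent agents beat $N$ territorial agents by an arbitrarily large factor.

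### B. Size of an Independent Team

**Theorem 3 (Extra Agents Are Necessary).** If $m$ is even and $N<3m/2$, then $J_N^{\rm ind}/J_m^*$ is unbounded over corridors and likelihoods.

## VI. Conclusion

For equal-speed point agents and a static likelihood, a constant factor more agents can replace coordination at a constant-factor loss in expected detection time. Fixed territories cannot achieve this, because agents must be able to stand in for one another. They need not communicate in order to do so.

The smallest sufficient multiplier of the team size, taken as an infimum, lies between $3/2$ and $3$, and we have not determined it. The constant $C$ is very large and has not been optimized. Other open questions are a constant-factor algorithm that uses exactly $m$ coordinated agents, widely differing speeds, and the collision avoidance that disjoint regions provide in [1].

## Appendix: Proofs

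Consider a site $v\in S_{u_i}$ in a chain, and a mode $(k,j)$ with $j\ge i+2$. Put $y_v(k,j)=\tau_i/(p_i(k,j)z_v)$ if the option chosen for this mode serves $v$, and $y_v(k,j)=\tau_j$ otherwise. The *budget* of $v$ is
$$Y_v=\sum_k\sum_{j\ge i+2}\pi(k,j)\,y_v(k,j).$$
Propositions 4 and 5 bound the budgets by the coordinated optimum. Proposition 6 shows that independent agents meet them.

**Proposition 4 (Loads and Budgets).**

1. In every chain, $\beta'$ is a probability vector and $\sum_{k,j}\pi(k,j)\le4/3$.
2. The role in position $k$ at a hub or chain has total load $\sum_{k'<k}\beta(k')$ at the nodes strictly above it. Every role has total load at most $1$.
3. Summing over the sites of all chains, $\sum_vw_vY_v\le H_{\rm root}(m)$.

*Proof.* We have $\sum_ip_i(k,j)\le\sum_i\gamma_i/2\le1/4$. Let
$$o_k=\sum_j\pi(k,j)\sum_{i\le j-2}p_i(k,j),$$
with $o_0=o_{m'+1}=0$. By (6), $o_k=\sum_i\pi(k-1,i)$ for $k\ge1$. Hence
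$$\beta'(k)=\beta(k)+o_{k+1}-o_k,\qquad \sum_{k,j}\pi(k,j)=1+\sum_ko_k\le1+\frac14\sum_{k,j}\pi(k,j).$$
This proves statement 1.

It also gives $\sum_{k'<k}\beta'(k')=\sum_{k'<k}\beta(k')+o_k$, and $o_k$ is the load that the chain adds to position $k$. At a hub, suppose that position $k$ becomes position $\bar k$ of a child. That child receives fewer than $\bar k$ units exactly when the hub has fewer than $k$. Statement 2 follows by induction from the root.

For statement 3, substitute $2\sqrt{BP}=B/p+pP$ in (5) whenever $B>0$. Summing over the modes gives
$$\sum_{k,j}\pi(k,j)V_k(j)=\sum_vw_vY_v+\sum_{k\ge1}o_k(1+\mu_k)+\sum_{k\ge1}\sum_i\pi(k-1,i)V_{k-1}(i),$$
where $v$ ranges over the sites of the chain. The last sum cancels all terms on the left with $j\le L$. Also $\sum_ko_k\mu_k=\sum_k(\beta'(k)-\beta(k))h(k)$. Therefore
$$\sum_k\beta(k)H_{u_L}(k)\ \ge\ \sum_vw_vY_v+\sum_k\beta'(k)h(k).$$
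At a hub, $\sum_k\beta(k)H_u(k)$ equals the sum of the corresponding quantities of its children. Telescoping over the tree proves statement 3. ∎

**Proposition 5 (Comparison with the Optimum).** $H_{\rm root}(m)+m=O(\varepsilon^{-2}\kappa J_m^*)$.

*Proof.* Fix $m$ trajectories with $J\le2J_m^*$. A *slot* of length $\tau=2^l\tau_{\min}$ is a closed interval between consecutive multiples of $\tau$. A *stint* at $u$ is a pair consisting of an agent and a slot of length $\tau_u$ in which that agent visits $S_u$.

Let $I$ be an interval made of slots of length $\tau_u$. Define $q_u(I)$ as the total length of the stints at $u$ in $I$, divided by $|I|$. Define also
$$\Gamma_u(I)=\sum_{v\in S_u}w_v\Big(2\tau_u+\frac1{|I|}\sum_{\text{gaps}}|\text{gap}|^2\Big),$$
where the gaps are the maximal subintervals of $I$ without a visit to $v$. Both $|I|\,q_u(I)$ and $|I|\,\Gamma_u(I)$ are nonnegative and superadditive over non-overlapping subintervals.

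*Step 1: one node.* Suppose that there are $R\ge1$ stints at $u$ in $I$. The sites of $S_u$ visited in each stint form a patch. Let $c_v^*$ of these patches contain $v$.

Site $v$ is visited in some number $c\le c_v^*$ of slots, and the other slots form at most $c+1$ runs. Its gap term is therefore at least
$$\frac{(|I|-c\tau_u)^2}{(c+1)|I|}\ \ge\ \frac{|I|}{c_v^*+1}-2\tau_u .$$
Multiplying (1) by $|I|$ gives an option with
$$A|I|+B/q_u(I)\le64\,\Gamma_u(I),\tag{8}$$
and this is the full option if $R\ge|S_u|$. Since $2\sqrt{BP}\le16B/q+qP/16$, for finite $P$ we obtain
$$g_u(|I|,P)\le1024\,\Gamma_u(I)+q_u(I)P/16 .\tag{9}$$
If there are no stints, the idle option gives $g_u(|I|,P)\le\Gamma_u(I)$, even for $P=\infty$.

*Step 2: one chain.* Let $K=2048$, and write $\Gamma_i,q_i$ for the quantities of $u_i$. For a slot $I$ of length $\tau_j$, let $n_j(I)$ count the agents that visit, during $I$, a site under $u_L$ of scale at most $\tau_j/4$. We claim that for $n_j(I)\le k\le m$,
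$$V_k(j)\le U_k(j,I):=\sum_{i\le j-2}\big(K\Gamma_i(I)+q_i(I)\big)+\operatorname*{avg}_{I'}h\big(n_1(I')\big)-h(k).\tag{10}$$
Here $I'$ ranges over the slots of length $\tau_1$ in $I$. Each difference $h(n_1(I'))-h(k)$ is nonnegative.

We use induction on $j$, for all $k$ and $I$ at once. If $j\le2$, then $V_k(j)=0$. If $k=0$, there are no stints at the nodes $u_i$ with $i\le j-2$, and Step 1 proves (10). Now let $j\ge3$ and $k\ge1$, and abbreviate $U=U_k(j,I)$.

Consider the stints in $I$ at the nodes $u_i$ with $i\le j-2$. By Proposition 1(2), two nested stints of one agent differ in length by a factor of at most two. Call a stint *primary* if it is not contained in a longer one of these stints by the same agent. Then nested primary stints belong to different agents. Moreover, every non-primary stint at $u_i$ lies in a primary stint of the same agent at $u_{i+1}$.

Order the primary stints that cover a given slot of length $\tau_1$ by decreasing length, breaking ties by agent index. The position of a stint in this order does not depend on which of its subslots is used, and we call it the *rank* of the stint. Stints of equal rank do not overlap. Let $q_{i,s}$ be the fraction of $I$ covered by primary stints of rank $s$ at $u_i$. Since $P_k(i)\le P_k(i+1)$,
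$$\sum_{i\le j-2}q_i(I)P_k(i)\le2\sum_{i,s}q_{i,s}P_k(i).\tag{11}$$

Take a stint of rank $s$ at $u_i$, with slot $I''$. The agents of ranks $1,\dots,s$ covering $I''$ are distinct and are counted in $n_j(I)$. By Proposition 1(2), none of them is counted in $n_i(I'')$. Hence $n_i(I'')\le k-s$, and in particular $s\le k$.

In the same way, a slot $I'$ of length $\tau_1$ covered by $s$ primary stints has $n_1(I')\le k-s$. For that slot, $h(n_1(I'))-h(k)\ge\mu_k+\dots+\mu_{k-s+1}$. Averaging, and using $q_i(I)\ge\sum_sq_{i,s}$, gives
$$\sum_{i,s}q_{i,s}(1+\mu_{k-s+1})\le U.\tag{12}$$

Next fix $s$. Apply the induction hypothesis, with $k-s$ in place of $k$, to the slot of every stint of rank $s$. These slots do not overlap, and $h(k-s)\ge h(k)$. Superadditivity therefore gives
$$\sum_iq_{i,s}V_{k-s}(i)\le U\qquad\text{for every }s.\tag{13}$$

By (3), $V_l(i)\le\sum_{i'\le i-2}\gamma_{i'}P_l(i')\le P_l(i)/2$ for $l\ge1$. Hence $P_{l+1}(i)\le1+\mu_{l+1}+P_l(i)/2$. We iterate this inequality and use that $\mu$ is nonincreasing (Proposition 3), obtaining
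$$P_k(i)\le2(1+\mu_{k-s+1})+2^{1-s}V_{k-s}(i)\qquad(1\le s\le k).$$
With (11)–(13), this yields
$$\sum_{i\le j-2}q_i(I)P_k(i)\le2\Big(2U+\sum_{s\ge1}2^{1-s}U\Big)=8U.$$
Finally, sum (9) over $i\le j-2$:
$$V_k(j)\le1024\sum_{i\le j-2}\Gamma_i(I)+\frac{8U}{16}\le U .$$
This proves (10).

*Step 3: the tree.* Let $\Lambda_u(I)$ be the sum of $K\Gamma_{u'}(I)+q_{u'}(I)$ over $u'=u$ and all descendants of $u$. Let $\nu_u(I)$ count the agents that visit a site under $u$ during $I$. We claim that for every hub or chain top $u$, and every slot $I$ of length $4\tau_u$,
$$H_u(\nu_u(I))\le\Lambda_u(I).\tag{14}$$

We use induction from the leaves. The claim is trivial for a hub without children. Let $u$ be any other hub, and let $I'$ be a slot of length $2\tau_u$. Let $\nu^-(I')$ count the agents that visit a site under some child of $u$ during $I'$. By Proposition 1(3), no agent does so for two different children. Thus (4) and the induction hypothesis give
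$$H_u(\nu^-(I'))\le\sum_{u'\text{ child of }u}\Lambda_{u'}(I').\tag{15}$$
Since $H_u$ is nonincreasing, averaging (15) over the two halves of $I$ proves (14) for $u$.

For a chain top, apply (10) with $j=L+2$ and $k=n_{L+2}(I)=\nu_{u_L}(I)$. If there is a hub below the chain, then $n_1(I')$ is its count $\nu^-(I')$, so (15) bounds $h(n_1(I'))$. Otherwise $h\equiv0$. In both cases superadditivity gives (14).

*Step 4: a long horizon.* Choose a large multiple $T$ of $4\tau_{\rm root}$ such that the average cost on $I=[0,T]$ is at most $3J_m^*$. Every site is visited at arbitrarily late times, so we may also require at least $|S_u|$ stints in $I$ at every node $u$.

A gap of length $x$ contributes at least $x^2/2$ to $\int W_v$. With Proposition 1(1), this gives
$$\Gamma:=\sum_u\Gamma_u(I)\le42\kappa J_m^*.$$
By statements 2 and 3 of Proposition 1, almost every instant is covered by at most two stints of each agent. Hence $\sum_uq_u(I)\le2m$. Averaging (14) at the root gives $H_{\rm root}(m)\le K\Gamma+2m$.

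It remains to bound $m$. By (2), the Cauchy–Schwarz inequality, and (8) for the full options,
$$\frac{\varepsilon m}8=\sum_u\gamma_u\le2\sqrt{64\Gamma\cdot2m}.$$
Thus $m\le2^{15}\varepsilon^{-2}\Gamma$. ∎

For the upper bound it is convenient to skip the division in line 5 of Algorithm 1 and to let the agents move at speed $48M$ instead. The actual team is this *accelerated* team slowed down by the factor $48M$.

A role's trip of scale $\tau_i$ has length at most $(2M+9)\tau_i$, because $u_i$ is not wide. A guard's trip for a patch has length at most $(2M+10)\tau_u$. A guard's trip for a chain has length at most
$$2M\tau_u+(2M+9)\sum_i(\gamma_i\tau_u+\tau_i)\le(5M+14)\tau_u .$$
Since $M\ge96$, every trip of scale $\tau$ has length at most $6M\tau$. In the accelerated team it therefore lasts at most $\tau/8$.

Shift time so that the instant of observation is $0$. A trip of scale $\tau$ that is in progress at time $0$ began during the preceding $\tau/8$. The probability that a trip of a given type is in progress is thus at most one eighth of its load. This holds for any fixed start time and also in the stationary version.

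We use the following representation twice. Mark some of the trips according to their type and the patches they draw, and let $F_a$ be the rate of marked trips of agent $a$. Let $\eta_a(t)$ be the time that $a$ would spend at home in $[0,t]$ if marked departures were suppressed after time $0$. By Poisson splitting, the time $T$ until the first marked departure satisfies
$$\mathbb P(T>t)=\mathbb E\,e^{-Z(t)},\qquad Z(t)=\sum_aF_a\eta_a(t).\tag{16}$$

**Proposition 6 (Two Independent Copies).** Let $v\in S_{u_i}$ be a site in a chain. In the accelerated team, let $T_v$ be the time until an agent playing a role departs for a patch containing $v$. Then
$$\mathbb E\min\{T_v,\tau_{L+1}\}=O(\tau_i+Y_v).$$

*Proof.* Mark these departures, and let $F_k$ be their rate for the role in position $k$ of the chain's list. Let $k(t)$ be the least $k$ with $F_1+\dots+F_k\ge1/t$, or $m'+1$ if there is none. Define
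$$\alpha(t)=\min\Big\{1,\frac{2\tau_i}t\Big\}+\sum_{k<k(t)}\ \sum_{j\ge i+2}\pi(k,j)\min\Big\{1,\frac{\tau_j}t\Big\}.$$

*Step 1: one agent.* Let $0<t\le\tau_{L+1}$. Consider a role in position $k\le k(t)$, and let $\lambda_\tau$ be its load at scale $\tau$. We claim that
$$\sum_\tau\lambda_\tau\min\{1,\tau/t\}\le\alpha(t).\tag{17}$$
There are three contributions.

- By Proposition 4(2), the load above the chain is $\sum_{k'<k}\pi(k',L+2)$.
- The load at $u_j$, for $i+2\le j\le L$, is $\pi(k-1,j)$.
- All remaining trips have scale at most $2\tau_i$ and total load at most $1$.

These are covered by distinct terms of $\alpha(t)$, which proves (17).

Call an agent playing this role *blocked* if $\eta_a(\theta)<\theta/2$, where $\theta=18t$. A trip in progress at time $0$ lasts longer than $\theta/4$ with probability at most $\alpha(t)/8$.

Now consider the unmarked trips triggered in the first $\theta$ units of time at home. Truncate each duration at $\theta$, and let $\xi$ be the sum. This is a compound Poisson variable. By Proposition 4(2) and (17),
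$$\mathbb E\xi\le\frac\theta8,\qquad\operatorname{Var}\xi\le\theta\sum_\tau\frac{\lambda_\tau}\tau\min\Big\{\frac\tau8,\theta\Big\}^2\le\frac{\theta^2\alpha(t)}8 .$$
Chebyshev's inequality gives $\mathbb P(\xi>\theta/4)\le8\alpha(t)$. If $\xi\le\theta/4$, then no duration was truncated. The agent is therefore blocked with probability at most $9\alpha(t)$.

*Step 2: two copies.* Split the agents that play roles into two teams, each containing one copy of every role. Suppose that $k(t)\le m'$. Call a team *bad* if its blocked agents in positions $1,\dots,k(t)$ carry more than half of $F_1+\dots+F_{k(t)}$. By Markov's inequality this has probability at most $18\alpha(t)$. By independence, both teams are bad with probability at most $324\alpha(t)^2$.

An agent that is not blocked has $\eta_a(18t)-\eta_a(t)\ge8t$. If some team is not bad, then $Z(18t)-Z(t)\ge4$. Write $\psi(t)=\mathbb P(T_v>t)$. Since $e^{-4}<1/36$, equation (16) gives
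$$\psi(18t)\le\psi(t)/36+324\,\alpha(t)^2 .$$
This also holds if $k(t)=m'+1$, because then $\alpha(t)\ge\sum_k\pi(k,L+2)=1$. Integrate over $0<t\le\tau_{L+1}$. The left side is at least $\frac1{18}\int_0^{\tau_{L+1}}\psi$, so
$$\mathbb E\min\{T_v,\tau_{L+1}\}=\int_0^{\tau_{L+1}}\psi(t)\,dt\le36\cdot324\int_0^\infty\alpha(t)^2dt .\tag{18}$$

*Step 3: the integral.* Write $\alpha=\alpha_0+\alpha_1+\alpha_2$. Here $\alpha_0$ is the first term, $\alpha_1$ collects the modes that do not serve $v$, and $\alpha_2$ collects those that do.

Since $\int_0^\infty\min\{1,x/t\}^2dt=2x$, we have $\int\alpha_0^2=4\tau_i$. The same identity, the Cauchy–Schwarz inequality and Proposition 4(1) give $\int\alpha_1^2\le\frac83Y_v$.

Let $\Pi_k$ be the total weight of the modes $(k,j)$ that serve $v$. By (7), $F_k\ge\sum_j\pi(k,j)/y_v(k,j)$, where the sum is over these modes. The Cauchy–Schwarz inequality gives
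$$\Pi_k^2\le F_k\sum_{j\ge i+2}\pi(k,j)\,y_v(k,j).$$
Lay intervals of lengths $F_1,F_2,\dots$ end to end, starting at $0$. Let $f$ equal $\Pi_k/F_k$ on the $k$-th interval and zero beyond the last. Then $\int f^2\le Y_v$.

The intervals with $k<k(t)$ lie within $[0,1/t]$, and $\Pi_0=0$. Hence $\alpha_2(t)\le\int_0^{1/t}f$. We substitute $x=1/t$ and apply Hardy's inequality [16, Theorem 327], which is the middle step below:
$$\int_0^\infty\alpha_2(t)^2dt\le\int_0^\infty\Big(\frac1x\int_0^xf\Big)^2dx\le4\int_0^\infty f^2\le4Y_v .$$
Thus $\int\alpha^2=O(\tau_i+Y_v)$, and (18) completes the proof. ∎

**Proof of Theorem 1.** The tree has polynomial size. Proposition 2 and the recursions (4)–(7) take polynomially many operations, and every trip can be sampled in polynomial time.

*Team size.* We first count depots. A hub that is not wide has one depot. Consider a wide hub whose cluster has a spanning tree of length $\ell_u$. A tour of length at most $2\ell_u$ passes through all of its depots, so there are at most $2\ell_u/(M\tau_u)$ of them.

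An edge of length $x$ in the spanning tree of $X$ is present only at scales $\tau\ge x/12$. It thus contributes at most $24$ to $\sum_u\ell_u/\tau_u$. In total, wide hubs have at most $48m/M=\varepsilon m/2$ depots.

Since $\lceil x\rceil\le\max\{1,2x\}$, a hub with $D_u$ depots and $s_u$ children has at most $D_u+\max\{s_u-2,0\}+2\gamma_u$ guards. The sum of $s_u-1$ over the nodes with $s_u\ge2$ is at most $m-1$. The second rule for hubs creates at most $2\sum_u\gamma_u$ of them, because each accounts for a disjoint set of nodes with $\gamma$-sum above $1/2$. Counting the root separately, the number of guards is at most
$$\frac{\varepsilon m}2+(m-1)+1+4\sum_u\gamma_u=(1+\varepsilon)m .$$
The roles require $2m$ further agents.

*Delay under the guards.* Work with the accelerated team. Let $v$ be a site of a hub $u$, or of a chain directly below $u$. Mark the trips of the guards of $u$ that include a patch containing $v$. Let $F=\sum_aF_a$ be their total rate, and let $T'_v$ be the time until the first of them departs.

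By convexity, $e^{-Z(t)}\le\sum_a(F_a/F)e^{-F\eta_a(t)}$. The integral $\int_0^\infty\mathbb Ee^{-F\eta_a(t)}dt$ is the expected time until $\eta_a$ reaches an independent exponential level of mean $1/F$. A guard has load at most $1$, so this time is at most $\tau_u/8+9/(8F)$. By (16),
$$\mathbb ET_v'\le\tau_u+2/F .$$

Let $z_v$ now refer to the full option of the node containing $v$. If $v\in S_u$, then $F=\gamma_uz_v/\tau_u$, and so
$$\mathbb EW_v(0)\le2\tau_v+\frac{2\tau_v}{\gamma_uz_v}.\tag{19}$$

Suppose instead that $v\in S_{u_i}$ for a chain directly below $u$, so that $\tau_u=\tau_{L+1}$. The task of that chain includes $v$ with probability at least $1-e^{-x}\ge x/(1+x)$, where $x=\gamma_iz_v\tau_u/\tau_i$. Hence $1/F\le4\tau_u+4\tau_i/(\gamma_iz_v)$.

*Combining guards and roles.* For such a site, $W_v(0)\le\min\{T_v+\tau_i,\ T_v'+\tau_u\}$. The times $T_v$ and $T_v'$ are independent. Jensen's inequality in $T_v'$ and Proposition 6 give
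$$\mathbb EW_v(0)\le\tau_i+10\,\mathbb E\min\{T_v,\tau_u\}+\frac{8\tau_i}{\gamma_iz_v}=O\Big(\tau_v+Y_v+\frac{\tau_v}{\gamma_iz_v}\Big).\tag{20}$$

For every node $u'$ that has sites, $\sum_{v\in S_{u'}}w_v\tau_v/(\gamma_{u'}z_v)=\gamma_{u'}/4$. Sum (19) and (20) with the weights $w_v$, and use (2) together with Propositions 1(1), 4(3) and 5:
$$\kappa\sum_v\Phi(v)\,\mathbb EW_v(0)=O\big(\kappa J_m^*+H_{\rm root}(m)+m\big)=O(\varepsilon^{-2}\kappa J_m^*).$$
Returning to unit speed multiplies all delays by $48M=O(1/\varepsilon)$. ∎

**Proof of Theorem 2.** Take the corridor $\{1,\dots,b^{3^N}\}$ with sites $x_i=b^{3^i}$ for $i=0,\dots,N$. Put $T_0=1$ and $T_i=x_ix_{i-1}$ for $i\ge1$. Let $\Phi(x_i)=\varphi/T_i$, where $\varphi$ normalizes the likelihood.

*Two coordinated agents.* For $1\le i\le N$, a *block* of level $i$ is a time interval $[2lT_i,\ 2lT_i+2x_i]$ with $l\ge0$ an integer. By divisibility, any two blocks are nested or non-overlapping. Blocks of level $i$ occupy a fraction $1/x_{i-1}$ of the time.

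Outside the blocks, both agents rest at $x_0$. At the start of a maximal block of level $i$, the first agent leaves for $x_i$, and it returns by the end of the block. During that block, the second agent starts a round trip from $x_0$ to $x_{i-1}$ every $2x_{i-1}$ time units.

Fix $j$, and consider a time that is not interior to a block of level above $j$. If $j=0$, the delay at $x_j$ is zero. If $j\ge1$, a maximal block of level at least $j$ begins within $2T_j$, so the delay is at most $2T_j+x_j\le3T_j$.

Inside a maximal block of level $i>j$, either the second agent passes $x_j$ within $2x_{i-1}$ or the block ends within that time. This adds at most $2$ per level to the mean delay. The mean delay at $x_j$ is therefore at most $3T_j+2N\le(2N+3)T_j$, and
$$J_2^*\le\varphi(N+1)(2N+3).$$

*Territorial agents.* Some agent owns two sites $x_i,x_j$ with $i<j$. Their distance $\ell$ is at least $x_j/2$. Suppose that this agent completes $R$ passages from one of the two sites to the other during $[0,T]$. Each passage lasts at least $\ell$ and visits neither site in its interior. Thus $\int_0^TW\ge R\ell^2/2$ for each of the two sites.

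The end times of the passages cut $[0,T]$ into $R+1$ intervals, and the interior of each misses one of the two sites. One site is therefore missed on intervals of total length at least $T/2$. For that site, $\int_0^TW\ge T^2/(8(R+1))$.

Use this second bound for that site and the first bound for the other. The inequality of arithmetic and geometric means shows that their weighted sum is at least $\frac12T\ell\sqrt{\Phi(x_i)\Phi(x_j)}-\ell^2/2$.

We have $T_iT_j\le T_{j-1}T_j\le x_j^2/b^2$. Indeed, $T_0T_1=b^4$, and $T_{j-1}T_j=x_j^{16/9}$ for $j\ge2$. Letting $T\to\infty$ gives $J_N^{\rm ter}\ge\varphi b/4$, which proves the first inequality of the theorem.

For $N\ge2$ there are at least three sites, so $J_2^*>0$ by Proposition 1(1). For $N=1$, add vertex $1$ as a third site, with a weight $\zeta>0$ before normalization. The territorial bound is unchanged. Let the second agent, which otherwise rests at $x_0$, visit the new site once every $b^2$ time units. This adds at most $2$ to the mean delay at $x_0$ and leaves a delay of at most $b^2$ at the new site. With $\zeta=b^{-2}$, we get $0<J_2^*\le\varphi(2+3+1)\le10\varphi$, as required. ∎

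**Proof of Theorem 3.** We use the following fact about a stationary trajectory $x(\cdot)$. If it visits $v$ during $[0,t]$, then it spends time at least $\rho$ within distance $\rho$ of $v$ during $[0,t+\rho]$. Hence
$$\mathbb P\big(d(x(0),v)\le\rho\big)\ge\frac{\rho}{t+\rho}\,\mathbb P\big(x\text{ visits }v\text{ during }[0,t]\big).\tag{21}$$

Let $D$ be a large integer. Place $m/2$ groups of sites in a corridor, with origins $D^3$ apart. The group with origin $o$ has two *near* sites $o$ and $o+1$, each of likelihood $\varphi D$. It also has a *far* site $o+D+1$ of likelihood $\varphi/D^2$.

A coordinated team keeps one agent at each near site. Once every $2D^2$ time units, the agent at $o+1$ makes a round trip to the far site, while its partner shuttles between the near sites. The mean delay is at most $2/D$ at a near site and at most $2D^2$ at a far site. Hence $J_m^*\le3m\varphi$.

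Suppose that, along a sequence $D\to\infty$, there are independent teams of $N$ agents with cost $O(\varphi)$. In the rest of the proof, implied constants do not depend on $D$. The mean delay of such a team is $O(1/D)$ at near sites and $O(D^2)$ at far sites.

For a near site, the probability that no agent is within $1/4$ of it is $O(1/D)$. By independence, some agent is within $1/4$ of it with probability $1-o(1)$. Call that agent its *resident*. For large $D$ the $m$ residents are distinct, so fewer than $m/2$ other agents remain.

Each agent is within $D^3/3$ of an origin with probability above $1/2$ for at most one origin. Consequently there is a group such that every agent, except its two residents, is farther than $D^3/3$ from its origin with probability at least $1/2$. With probability at least $2^{-N}$, all these agents are that far away at once. This event is independent of the two residents. The delays produced by these two residents alone, truncated at $D^3/4$, therefore still have means $O(1/D)$ and $O(D^2)$.

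By Markov's inequality, one of the two residents visits the far site within time $O(D^2)$ with probability at least $1/4$. Let $y$ be its near site. By (21), it is within $D/2$ of the far site with probability $\Omega(1/D)$. In that case it needs time at least $D/2$ to reach $y$.

Let $W'$ be the time until the other resident visits $y$. Independence gives
$$\Omega(1/D)\cdot\mathbb E\min\{W',D/2\}\le O(1/D).$$
The other resident therefore visits $y$ within time $O(1)$ with probability at least $1/2$. By (21), it is within $1/2$ of $y$ with probability $\Omega(1)$. But it is within $1/4$ of its own near site, at distance $1$ from $y$, with probability $1-o(1)$. This is a contradiction, so $J_N^{\rm ind}/J_m^*\to\infty$. ∎
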